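# Removing the Box: Unconstrained Maximum Likelihood for Latent Space Models of Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood theory for latent space network models confines the parameters to a box that must contain the unknown truth. Is the box needed for accurate estimation? We study Bernoulli and Poisson networks with fixed latent dimension $k$, bounded and well-conditioned true parameters, and expected degrees of order $d$, where $d$ exceeds a large constant. Accuracy is measured by the mean squared error of the node parameters, truncated at one for each node. First, under the Euclidean inner product, with high probability every approximate maximizer of the unconstrained likelihood has error $O(1/d)$. This includes bounded degrees, where no exact maximizer exists. Second, one negative sign in the inner product changes the answer. If $k\ge2$ and $d$ is below a small multiple of $\log n$, then with high probability every approximate maximizer has error at least of order $(\log d/d)^{1/\lfloor k/2\rfloor}$, whereas a fixed box gives $O(1/d)$. The difference is geometric: a widely spread Euclidean configuration has small separators, and the giant component of the network does not.

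## 1. Introduction

Latent space models describe a network by attaching a low-dimensional vector to each node [11]. In the inner-product version, the natural parameter of the edge between nodes $i$ and $j$ is $\alpha_i+\alpha_j+\langle z_i,z_j\rangle$. The log likelihood is not concave, and the number of unknowns grows with the number of nodes $n$.

One line of research maximizes this likelihood over a bounded set. Ma, Ma and Yuan [14] obtain average error bounds with factors that are exponential in the assumed bound. Li et al. [13] prove uniform consistency and asymptotic normality when degrees grow polynomially. For dense networks, Tian, Sun and He [19] show that a gradient method with no projection onto the box converges to the constrained estimator. They also observe, in their Remark 5, that any two sufficiently large constant radii give the same estimator with high probability. Subsequent work retains the constraint [7, 21].

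A second line shows that gradient iterates started near the truth stay bounded [6, 12]. Such results leave open whether the likelihood is higher far away. Unconstrained theory is available for the $\beta$-model [5], which has no latent vectors and a concave log likelihood.

The observation in [19] suggests letting the radius be infinite. The question is most delicate in sparse networks, where fitting a single edge perfectly earns about $\log n$ and each node has only a few edges to hold it in place. To our knowledge, it has not been studied for this model. For Bernoulli or Poisson edges, under Condition 1 below, and with degrees of order $d$ above a large constant, our contributions are as follows.

1. *Euclidean kernel.* Every approximate maximizer over the whole parameter space has truncated mean squared error $O(1/d)$, the order of the inverse Fisher information of one node.
2. *Comparison with the truth.* For the Euclidean kernel, fitting at least as well as the true parameters guarantees this accuracy when $d\ge C\log\log n$. It does not when $d\le c\log\log n$.
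3. *Other signatures.* If the kernel has a negative direction and $k\ge2$, the unconstrained error is $O(1/d)$ when $d\ge C\log n$. It is at least of order $(\log d/d)^{1/\lfloor k/2\rfloor}$ when $d\le c\log n$.

Section 2 sets up the model, and Section 3 explains where existing arguments stop. Sections 4 and 5 treat the two kinds of kernel. All proofs are in the Supplementary Material that follows the Discussion.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|\cdot\|_{2\to\infty}$ for the largest row norm, and $x^\pm=\max(\pm x,0)$. For a set $B\subset[n]=\{1,\dots,n\}$, the sum $\sum_B$ runs over pairs $i<j$ in $B$. Unless stated otherwise, the positive constants $c,C,d_0$ depend only on $k$ and the constants in Condition 1. All statements are for sufficiently large $n$.

## 2. Latent Space Model

Fix $k\ge1$ and a $k\times k$ diagonal matrix $J$ with diagonal entries $\pm1$. For $Y=[Z,\alpha]\in\mathbb R^{n\times(k+1)}$ with rows $y_i=(z_i,\alpha_i)$, define
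$$\Theta_{ij}(Y)=\alpha_i+\alpha_j+z_i^\top Jz_j,\qquad 1\le i,j\le n .$$
The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, all Bernoulli or all Poisson, with natural parameters $\log\rho+\Theta^\star_{ij}$. Here $\Theta^\star=\Theta(Y^\star)$, the factor $\rho\in(0,1]$ may depend on $n$, and $d=n\rho$. A pair with $A_{ij}\ge1$ is called an edge.

The Euclidean kernel $J=\mathrm I_k$ with $\rho=1$ is the setting of [19]. Other signatures appear in [16], and [19] lists such kernels as an extension.

**Condition 1** (True parameters). There are positive constants $M_1,M_2$ such that:

(i) $1_n^\top Z^\star=0$, $\|Z^\star\|_{2\to\infty}\le M_1$ and $\|\alpha^\star\|_\infty\le M_1$;

(ii) the smallest eigenvalue of $Z^{\star\top}Z^\star/n$ is at least $M_2$.

Up to a term free of $Y$, the negative log likelihood is
$$L(Y)=\sum_{i<j}\{\psi(\Theta_{ij})-A_{ij}\Theta_{ij}\},$$
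with $\psi(\theta)=\log(1+\rho e^\theta)$ for Bernoulli edges and $\psi(\theta)=\rho e^\theta$ for Poisson edges. Unconstrained fitting does not require knowing $\rho$, which can be absorbed into $\alpha$.

The infimum of $L$ over $\mathbb R^{n\times(k+1)}$ is finite, but it need not be attained. We therefore set
$$\operatorname{gap}(Y)=L(Y)-\inf L,$$
and call $Y$ an *approximate MLE* if $\operatorname{gap}(Y)\le n$. This covers exact maximizers and all late terms of every maximizing sequence.

Write $Y'\sim Y$ if $\Theta(Y')=\Theta(Y)$. This holds under translations $(z,\alpha)\mapsto(z-b,\ \alpha+b^\top Jz-b^\top Jb/2)$ and under $Z\mapsto ZQ$ with $QJQ^\top=J$. For $J=\mathrm I_k$, these maps generate all equivalences. Our loss is
$$D(Y)=\inf_{Y'\sim Y}\ \sum_{i=1}^n\min\{\|y_i'-y_i^\star\|^2,\ 1\}.$$
Truncation is unavoidable, since an approximate MLE may give an isolated node an arbitrarily negative $\alpha_i$. We also write $\Delta=\Theta(Y)-\Theta^\star$.

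## 3. Gaps in the Existing Theory

### 3.1. Constrained Maximum Likelihood Estimator

The estimator in [19] solves
$$\min L(Y)\quad\text{subject to}\quad\|Z\|_{2\to\infty}\le M,\quad\|\alpha\|_\infty\le M,\quad1_n^\top Z=0.\tag{1}$$
Average error bounds for such estimators usually combine the inequality $L(\hat Y)\le L(Y^\star)$ with a lower bound on $\psi''$ over the box. That lower bound vanishes as $M\to\infty$.

### 3.2. Counting Arguments

Compactness can be replaced by counting the sign patterns of low-rank matrices [18]. This bounds the gain from overfitting by $Cn\log n$. A wrong configuration may lose only order $nd$, so the comparison requires $d\ge C\log n$. Counting does not distinguish between signatures, and Theorem 2 shows that no such argument can give the rate $1/d$ below logarithmic degree.

## 4. Unconstrained Maximum Likelihood under the Euclidean Kernel

### 4.1. Implicit Regularization from Sphere Separators

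When $J=\mathrm I_k$, put $a_i=\alpha_i+\|z_i\|^2/2$. Then
$$\Theta_{ij}=a_i+a_j-\|z_i-z_j\|^2/2.\tag{2}$$
Think of node $i$ as a ball centered at $z_i$ with squared radius about $2a_i^+$. The likelihood penalizes an edge whose balls are far apart. It also penalizes many large balls sharing a point, because they predict many edges among themselves.

A spread-out system of balls with little overlap can be split by a sphere that meets few of them [15]. The largest connected component $\mathcal C$ of the network has no correspondingly small cut. A configuration that fits well must therefore be concentrated.

**Proposition 1.** *Assume Condition 1(i), $J=\mathrm I_k$ and $d\ge d_0$, and let $p=10k+11$. With probability $1-O(1/n)$, the following holds for all $Y$ and all $\epsilon\in[\rho^{1/p},1/d]$. If*
$$\sum\nolimits_{\mathcal C}\big\{A_{ij}\Theta_{ij}^-+\min(\rho e^{\Theta_{ij}},1)\big\}\le n/\epsilon,\tag{3}$$
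*then for some $x\in\mathbb R^k$, all but $2\epsilon n$ nodes of $\mathcal C$ satisfy $\|z_i-x\|\le2\epsilon^{-5}$ and $a_i\le p\log(1/\epsilon)$.*

The radius does not involve $n$. In effect, the likelihood supplies its own box, of size polynomial in $d$, and the cost of overfitting falls from $\log n$ to $\log d$ per node.

**Remark 1** (Related ideas). The random sphere in the proof follows Har-Peled's approach [10] to geometric separators. A different limitation of positive semidefinite embeddings, concerning triangles, was found in [17], and [3] showed that general factorizations escape it. Those two papers concern which graphs can be represented, rather than the behavior of estimators.

### 4.2. Error Bounds

**Theorem 1.** *Assume Condition 1(i), $J=\mathrm I_k$ and $d_0\le d\le n$. With probability $1-O(1/n)$, the following bounds hold simultaneously for all $Y\in\mathbb R^{n\times(k+1)}$.*

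*(i) The natural parameters satisfy*
$$\frac1{n^2}\sum_{i<j}\min(\Delta_{ij}^2,1)\le\frac Cd\Big\{\log d+\frac{\operatorname{gap}(Y)}n\Big\}.$$

*(ii) If Condition 1(ii) also holds, then*
$$\frac{D(Y)}n\le\frac Cd\Big\{1+\frac{\operatorname{gap}(Y)}n\Big\}.$$

By part (ii), for any $\eta\in(0,1)$ with $\eta d$ large, an aligned approximate MLE places all but a fraction $\eta$ of the nodes within $C/\sqrt{\eta d}$ of their true parameters. Part (i) allows $Z^\star$ to have zero columns, so it covers an overspecified dimension.

If the network is disconnected, translating $\mathcal C$ far from the remaining nodes always lowers $L$. No exact maximizer then exists, and yet Theorem 1(ii) shows that every maximizing sequence is eventually accurate.

Theorem 1 compares $L(Y)$ with its infimum. The usual comparison with $L(Y^\star)$ has a threshold of its own.

**Corollary 1.** *Assume Condition 1 and $J=\mathrm I_k$.*

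*(i) If $d\ge C\log\log n$, then with probability $1-O(1/n)$ we have $\operatorname{gap}(Y^\star)\le Cn$, and every $Y$ with $L(Y)\le L(Y^\star)$ satisfies $D(Y)/n\le C/d$. This includes the solutions of (1) for all $M\ge M_1$, with one constant $C$.*

*(ii) If $d_0\le d\le c\log\log n$, then $\operatorname{gap}(Y^\star)/n\to\infty$ in probability. With probability tending to one, the network is disconnected, and some $Y$ with $L(Y)<L(Y^\star)$ assigns the same latent vector to every node of $\mathcal C$.*

## 5. Kernels with a Negative Direction

Under the Euclidean kernel, very long latent vectors pointing in similar directions have large positive inner products. A negative direction reverses this effect. Many nodes can then escape to infinity together without predicting edges among themselves.

**Theorem 2.** *Assume Condition 1, $J\ne\mathrm I_k$ and $k\ge2$.*

*(i) Fix $M\ge M_1$, and let the constants in this part also depend on $M$. If $d\ge d_0$, then with probability $1-O(1/n)$ every solution $Y$ of (1) satisfies $D(Y)/n\le C/d$.*

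*(ii) If $d\ge C\log n$, then with probability $1-O(1/n)$ every approximate MLE satisfies $D(Y)/n\le C/d$.*

*(iii) If $d_0\le d\le c\log n$, then with probability tending to one every approximate MLE satisfies*
$$\frac{D(Y)}n\ge c\Big(\frac{\log d}d\Big)^{1/\lfloor k/2\rfloor}.$$

Thus, for $k\ge2$, the Euclidean kernel is the only signature for which removing the box preserves the rate $1/d$ at all degrees above $d_0$. For $k\ge4$, the loss under any other signature is a power of $d$.

**Remark 2** (Source of the exponent). The proof places selected nodes along a trigonometric moment curve, where any $\lfloor k/2\rfloor$ points form a face of their convex hull [9]. Another node can then fit that many edges to the selected nodes, at the price of leaving its true position. Related polynomial constructions give exact factorizations of graphs in [3] and large likelihood ratios for logistic regression in [4].

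## 6. Discussion

For Euclidean latent space models, the box is not needed for average accuracy at any degree above a large constant. For other signatures with $k\ge2$, some regularization is needed to retain the rate $1/d$ below logarithmic degree.

Several questions are not settled here. First, the bounds are averages over nodes and give no nodewise limit distributions. Second, we do not show that an algorithm finds an approximate MLE in sparse networks. Third, we have no upper bound matching Theorem 2(iii), and the case $k=1$, $J=-1$ remains open below logarithmic degree.

## Supplementary Material

The threshold $d_0$ is chosen after all other constants. On bounded intervals, $\psi,\psi',\psi''$ lie between $c\rho$ and $C\rho$. Define
$$W=A-\mathbb EA,\qquad w_j=(Jz_j,1),\qquad\xi_i=\sum_jW_{ij}w_j^\star,\qquad\operatorname{vol}(U)=\sum_{i\in U}\sum_jA_{ij}.$$
Let $\phi(m)=\log(en/m)$. Then $m\phi(m)$ is increasing on $(0,n]$, and
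$$\binom nm\le e^{m\phi(m)},\qquad m\phi(m)\le m\log d+\frac nd,\qquad\sum_{m=1}^ne^{-2m\phi(m)}\le\frac1n.\tag{4}$$
The gain in log likelihood over the truth is recorded by
$$g_{ij}=A_{ij}\Delta_{ij}-\psi(\Theta_{ij})+\psi(\Theta_{ij}^\star),\qquad\Lambda_B(Y)=\sum\nolimits_Bg_{ij}.$$
If $A_{ij}\le n$, then
$$g_{ij}\le C(A_{ij}+\rho)+A_{ij}\min(\Theta_{ij},2\log n)-\tfrac12\min(\rho e^{\Theta_{ij}},1).\tag{5}$$
For Bernoulli edges, this follows from $\log(1+x)\ge\frac12\min(x,1)$ and $\theta-\psi(\theta)\le\min\{\theta,\log(1/\rho)\}$. For Poisson edges, use $a\theta-\rho e^\theta/2\le a\min\{\theta,\log(2a/\rho)\}$ for $a\ge1$.

### A. Properties of the Random Graph

The arguments in this section are standard. Part (b) follows the discretization in [8], and part (d) is a form of the expansion of giant components studied in [2].

**Lemma 1.** *Assume Condition 1(i) and fix $\omega\in(0,1)$. There is $\delta_\omega>0$ such that, for $d\ge d_0(\omega)$, with probability $1-O(1/n)$ we have $\max A_{ij}\le n$ and:*

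*(a) For every $U$, $\operatorname{vol}(U)\le C|U|\{d+\phi(|U|)\}\le C(d|U|+n/d)$. Also $\sum_i\|\xi_i\|^2\le Cnd$, and at most $n/d^2$ nodes have $\|\xi_i\|>\omega d$.*

*(b) If $x,x'\in[-1,1]^n$ have squared norms at most $s$, then $|x^\top Wx'|\le C(\sqrt d\,s+n)$.*

*(c) If $|T|\le\delta_\omega n$, at most $16|T|/(\omega d)$ nodes $i\in T$ have $\sum_{j\in T}A_{ij}>\omega d$.*

*(d) We have $|\mathcal C^c|\le ne^{-cd}$. At least $|U|/\phi(|U|)$ edges leave any $U\subset\mathcal C$ with $\log n\le|U|\le n/2$.*

*Proof.* The bound on $\max A_{ij}$ follows from the Poisson tail. For bounded coefficients $b_{ij}$, Bernstein's inequality gives
$$\Pr\Big[\sum_{i<j}b_{ij}W_{ij}>C\Big\{\Big(t\rho\sum_{i<j}b_{ij}^2\Big)^{1/2}+t\Big\}\Big]\le e^{-t}.\tag{6}$$

(a) Apply (6) with $t=4m\phi(m)$ to each signed sum of one coordinate of $\xi_i$ over a set $U$ of size $m$. A union bound using (4) gives
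$$\sum_{i\in U}\|\xi_i\|\le Cm\{\sqrt{d\phi(m)}+\phi(m)\}\quad\text{for all }U.$$
The last coordinate of $\xi_i$ is the centered degree, which yields the volume bound. The $m$th largest $\|\xi_i\|$ is at most $C\{\sqrt{d\phi(m)}+\phi(m)\}$, which yields the other two claims.

(b) It suffices to treat $s=n/q^2$ for $q\in[n]$. Round the coordinates of $x$ and $x'$ independently and without bias to adjacent multiples of $1/q$. This writes $x^\top Wx'$ as an average over grid vectors in $[-1,1]^n$ of norm at most $2\sqrt n/q$. There are at most $C^n$ such vectors. Apply (6) with $t$ a large multiple of $n$.

(c) Fix $E\subset T$ with $|T|=m\le\delta_\omega n$ and $t=\omega d|E|/2>8m$. If all nodes of $E$ have the stated property, the pairs in $T$ that meet $E$ have total weight at least $t$. Their expected weight is $\mu\le C\rho|E|m$. For small $\delta_\omega$, the probability is at most
$$(e\mu/t)^t\le\{Cm/(\omega n)\}^t\le e^{-t\phi(m)/2}\le e^{-4m\phi(m)}.$$
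Sum over $E$ and $T$ using (4).

(d) Fix $U$ with $|U|=m\le n/2$. By Chernoff's bound, at most $m$ edges leave $U$ with probability at most $e^{-c_1dm}$. By (4), outside an event of probability $1/n$, no union of components has size in $(ne^{-c_1d/4},n/2]$. Hence some component has more than $n/2$ nodes, and its complement has at most $ne^{-c_1d/4}$.

Let $q=\lfloor m/\phi(m)\rfloor$. If the graph induced on $U$ has at most $q$ components, it contains a spanning forest with $q$ roots. Choosing roots and parents bounds the probability by $2^m(Cm\rho)^{m-q}$. This event is independent of the edges leaving $U$. The expected number of sets with at most $q$ components and at most $m$ outgoing edges is thus at most
$$(en/m)^m2^m(Cdm/n)^{m-q}e^{-c_1dm}\le(n/m)^q(C'd)^me^{-c_1dm}\le e^{-2m}.$$
Sum over $m\ge\log n$. Finally, each component of a proper subset of $\mathcal C$ has an outgoing edge. ∎

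### B. Proof of Proposition 1

Work on the event of Lemma 1, and consider only nodes of $\mathcal C$. Note that $\epsilon\le1/d_0$ is small.

*Step 1: Clusters are small.* Call a set a cluster if $\Theta_{ij}\ge p\log(1/\epsilon)$ for all distinct members $i,j$. Since $\rho\epsilon^{-p}\le1$, (3) shows that a cluster of size $m$ satisfies $\binom m2\rho\epsilon^{-p}\le n/\epsilon$. Hence $m-1\le n\epsilon^{(p-1)/2}$. The right side is at least $n\sqrt\rho\ge1$, so
$$m\le2n\epsilon^{5k+5}.\tag{7}$$

*Step 2: Large balls are few.* Give node $i$ the closed ball $\mathcal B_i$ with center $z_i$ and radius $\tau_i=(2a_i^++\epsilon^{-3})^{1/2}$. Fix $x\in\mathbb R^k$ and $R\ge\epsilon^{-5}$. Call $\mathcal B_i$ large if $\tau_i\ge\epsilon^3R$. In that case $\tau_i^2\ge\epsilon^{-4}$ and $a_i>0$.

Take an $\epsilon^3R$-net of the ball $B(x,3R)$ with at most $C\epsilon^{-3k}$ points. A large ball meeting $B(x,2R)$ contains a ball of radius $\epsilon^3R$ centered in $B(x,3R)$, and hence contains a net point. Around each net point, partition $\mathbb R^k$ into at most $C$ cones of angular diameter at most $\pi/3$.

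Suppose that two large balls contain the net point $o$ and have centers in the same cone at $o$. Then
$$\|z_i-z_j\|\le\max(\|z_i-o\|,\|z_j-o\|)\le\max(\tau_i,\tau_j).$$
By (2),
$$2\Theta_{ij}=\tau_i^2+\tau_j^2-2\epsilon^{-3}-\|z_i-z_j\|^2\ge\epsilon^{-4}-2\epsilon^{-3}\ge2p\log(1/\epsilon).$$
The large balls meeting $B(x,2R)$ therefore fall into at most $C\epsilon^{-3k}$ clusters. By (7), there are at most $\epsilon^4n$ of them. By Lemma 1(a) and $d\le1/\epsilon$, their nodes have total volume at most $\epsilon^2n$.

*Step 3: A small cut.* Draw a sphere about $x$ with radius uniform on $[R,2R]$, and let $U$ be the set of nodes whose centers lie on or inside it. By (3), at most $\epsilon^2n$ edges have $\Theta_{ij}<-\epsilon^{-3}$. Every other edge satisfies $\|z_i-z_j\|^2\le\tau_i^2+\tau_j^2$, so its two balls intersect. If such an edge leaves $U$, one of its balls meets the sphere.

A ball that is not large meets the sphere with probability at most $2\epsilon^3$, and $\operatorname{vol}(\mathcal C)\le Cn/\epsilon$. Together with Step 2, this shows that for some radius at most $C\epsilon^2n$ edges leave $U$.

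This is fewer than $\epsilon n/\log(e/\epsilon)$, and $\epsilon n\ge n^{1-1/p}\ge\log n$. Lemma 1(d) then forces $U$ or $\mathcal C\setminus U$ to have fewer than $\epsilon n$ nodes. Consequently, if $B(x,R)$ contains at least $\epsilon n$ centers, then $B(x,2R)$ contains all but $\epsilon n$.

*Step 4: Descent.* In that case, cover $B(x,2R)$ by $9^k$ balls of radius $R/2$. One of them contains at least $\epsilon n$ centers. Start from a ball of radius $2^j\epsilon^{-5}$ containing all centers, and halve the radius repeatedly. We obtain a ball of radius $2\epsilon^{-5}$ containing all but $\epsilon n$ centers.

Divide this ball into at most $C\epsilon^{-5k}$ cells of diameter at most one. By (2), the nodes of one cell with $a_i>p\log(1/\epsilon)$ form a cluster. By (7), there are at most $\epsilon n$ such nodes in total. ∎

### C. Uniform Bounds on the Likelihood

For $\ell\ge1$, say that $Y$ is *$\ell$-tame on $V\subset[n]$* if every $B\subset V$ satisfies
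$$\Lambda_B(Y)+c\rho\sum\nolimits_B\min(\Delta_{ij}^2,1)\le C\ell\,(|B|+n/d),\tag{8}$$
$$\sum_{i\in B}\ \sum_{j\in V\setminus\{i\}}g_{ij}^+\le C\ell\,(d|B|+n/d).\tag{9}$$
Both inequalities depend on $Y$ only through $\Theta(Y)$.

**Lemma 2.** *Assume Condition 1(i) and $d\ge d_0$. With probability $1-O(1/n)$:*

*(a) Every $Y$ is $(\log n)$-tame on $[n]$.*

*(b) Inequality (8) holds with $\ell=\log d$ whenever $\max_{i\in B}\|y_i\|\le d^{61}$.*

*(c) If $J=\mathrm I_k$, every $Y$ with $\Lambda_{\mathcal C}(Y)\ge-nd$ is $(\log d)$-tame on $\mathcal C$.*

*Proof.* We begin with the classical square-root likelihood bound [20]. For a fixed value $\theta$ of $\Theta_{ij}$, we have $\mathbb Ee^{g_{ij}/2}=e^{-\beta}$, where
$$\beta=\tfrac12\psi(\theta)+\tfrac12\psi(\Theta_{ij}^\star)-\psi\{(\theta+\Theta_{ij}^\star)/2\}\ge c\rho\min\{(\theta-\Theta_{ij}^\star)^2,1\}.$$
The inequality uses curvature near $\Theta^\star_{ij}$ and the fact that $\beta$ increases as $\theta$ moves away.

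Let $\mathcal F_B$ be a deterministic finite family of arrays indexed by the pairs in $B$, and put $m=|B|$. By Markov's inequality and (4), with probability $1-O(1/n)$ the left side of (8) is at most
$$2\log|\mathcal F_B|+6m\phi(m)\tag{10}$$
for all $B$ and all arrays in $\mathcal F_B$.

Suppose that $\theta_{ij}\le\Theta_{ij}\le\theta_{ij}+1/d$ on $B$. Since $\psi$ is increasing, passing from $\theta$ to $\Theta$ raises the left side of (8) by at most
$$\operatorname{vol}(B)/d+C\rho m^2/d\le C(m+n/d).\tag{11}$$

(a) Clip each $\Theta_{ij}$ to $[-n,n]$. This leaves $\min(\Delta_{ij}^2,1)$ unchanged and lowers $g_{ij}$ by at most $ne^{-n}$. Then round down to a multiple of $1/d$, and let $\mathcal F_B$ consist of the resulting arrays. Each is determined by the signs of at most $Cn^4$ quadratic polynomials in $(k+1)m$ variables.

Warren's bound states that $N$ polynomials of degree at most two in $v\le N$ real variables take at most $(16eN/v)^v$ sign vectors in $\{-,0,+\}^N$ [1, Proposition 5.5]. Thus $\log|\mathcal F_B|\le Cm\log n$, and (10)–(11) give (8). Inequality (9) follows from (5) and Lemma 1(a).

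(b) Take a $d^{-63}$-net of the ball of radius $d^{61}$. Let $\mathcal F_B$ consist of the arrays $\Theta_{ij}-1/(2d)$ generated by net points. Then $\log|\mathcal F_B|\le Cm\log d$. Apply (4), (10) and (11).

(c) Put $\kappa=1/(8p)$. If $d>n^\kappa$, part (a) suffices. Otherwise $\rho^{1/p}\le n^{-7\kappa}$. Let $\lambda$ equal $d$ plus $1/n$ times the left side of (3), and set
$$N(u)=\sum\nolimits_{\mathcal C}A_{ij}\mathbf 1\{\Theta_{ij}>u\}\le Cnd.$$
Summing (5) and using $\Lambda_{\mathcal C}(Y)\ge-nd$ gives
$$n\lambda\le Cnd+2\int_0^{2\log n}N(u)\,du.\tag{12}$$
In particular, $\lambda\le Cd\log n\le\rho^{-1/p}$.

For $2p\log\lambda\le u\le2\log(1/\rho)$, apply Proposition 1 with $\epsilon=e^{-u/(2p)}$. An edge with $\Theta_{ij}>u$ has $\max(a_i,a_j)>p\log(1/\epsilon)$, so it meets the exceptional set of at most $2\epsilon n$ nodes. Lemma 1(a) gives
$$N(u)\le C\epsilon n\{d+\log(1/\epsilon)\}\le Cnd\,e^{-u/(4p)}.$$
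For larger $u$, monotonicity gives $N(u)\le Cnd\rho^{1/(2p)}$. Since $d^2\rho^{1/(2p)}\log n\to0$,
$$\int_u^{2\log n}N(t)\,dt\le Cnd\,e^{-u/(4p)}+n/d\qquad(u\ge2p\log\lambda).\tag{13}$$
Splitting the integral in (12) at $2p\log\lambda$ now gives $\lambda\le Cd\log\lambda$. Hence $\lambda\le d^2$.

Take $u=8p\log d$. By (5),
$$g_{ij}^+\le C(\rho+A_{ij}\log d)+A_{ij}\{\min(\Theta_{ij},2\log n)-u\}^+.$$
By (13), the last terms sum to at most $Cn/d$ over $\mathcal C$. Lemma 1(a) then yields (9) with $\ell=\log d$.

To prove (8), apply Proposition 1 with $\epsilon=d^{-6}\in[\rho^{1/p},1/\lambda]$, and translate its center $x$ to the origin. The exceptional set $X_0$ has at most $2nd^{-6}$ nodes and volume at most $Cnd^{-5}$. Let $X$ consist of $X_0$, its neighbors, and the nodes of $\mathcal C$ with $a_i<-d^8$.

A node belonging only to the last group has a neighbor outside $X_0$, and that edge has $\Theta_{ij}\le-d^8/2$. There are at most $4\lambda n/d^8$ such nodes. Hence $|X|\le n/d^2$.

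Every node of $\mathcal C\setminus X$ has $\|z_i\|\le2d^{30}$ and $|a_i|\le d^8$, so $\|y_i\|\le d^{61}$. Part (b) applies to $B\setminus X$. By (9) and $\rho n|X|\le n/d$, the pairs meeting $X$ add at most $C(n/d)\log d$ to the left side of (8). ∎

### D. From Natural Parameters to Latent Vectors

Let $D_G$ be defined like $D$, with the sum restricted to $i\in G$.

**Lemma 3.** *Assume Condition 1, with any $J$.*

*(a) If $|G^c|\le cn$, then $nD_G(Y)\le C\sum_{i,j\in G}\Delta_{ij}^2$, with the diagonal included.*

*(b) For each $\delta>0$ there is $\eta>0$ such that $|V^c|\le\eta n$ and $\sum_V\min(\Delta_{ij}^2,1)\le\eta n^2$ imply $D(Y)\le\delta n$.*

*Proof.* (a) Restrict all matrices to $G$, and translate both configurations to have centered latent vectors. The truth moves by a bounded vector, so undoing that translation on both configurations changes their row differences by a bounded linear map.

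With $E=ZJZ^\top-Z^\star JZ^{\star\top}$, centering gives
$$\|\Delta\|_{\rm F}^2\ge2|G|\,\|\alpha-\alpha^\star\|^2+\|E\|_{\rm F}^2.$$
Since $D_G\le n$, we may assume that $\|E\|_{\rm F}/n$ is below a small constant. The singular values of $Z^\star$ are of order $\sqrt n$. Put $F=Z^\star(Z^{\star\top}Z^\star)^{-1}$ and $K=JZ^\top FJ$. Direct multiplication gives
$$ZK=Z^\star+EFJ,\qquad JK^\top JK=\mathrm I_k+F^\top EFJ.$$
Define $S=(JK^\top JK)^{-1/2}$ by its power series. Then $S^\top J=JS$ and $\|S-\mathrm I_k\|_{\rm F}\le C\|E\|_{\rm F}/n$. The matrix $Q=KS$ satisfies $Q^\top JQ=J$, hence $QJQ^\top=J$. It also satisfies $\|ZQ-Z^\star\|_{\rm F}\le C\|E\|_{\rm F}/\sqrt n$, which proves (a).

(b) Take $\eta=\gamma^4$ with $\gamma$ small. Call an ordered pair bad if $|\Delta_{ij}|>\gamma$. At most $5\gamma^2n^2$ pairs are bad.

Choose anchors $u_0,\dots,u_k,v_0,\dots,v_k$ independently and uniformly from $[n]$. Let $U_1$ and $U_2$ have rows $z_{u_t}-z_{u_0}$ and $z_{v_t}-z_{v_0}$ for $1\le t\le k$. By the Cauchy–Binet formula,
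$$\mathbb E(\det U_1^\star)^2=(k+1)!\det(Z^{\star\top}Z^\star/n)\ge c.$$
The true entries are bounded. Hence $U_1^\star$ and $U_2^\star$ have inverses of norm at most $C$ with a probability bounded below independently of $\gamma$. With probability $1-O(\gamma)$, no pair $(u_s,v_t)$ is bad and each anchor has at most $\gamma n$ bad partners.

Fix anchors with all these properties. Let $G$ contain the nodes that form no bad pair with an anchor, so that $|G^c|\le C\gamma n$. The identity
$$(z_i-z_{i'})^\top J(z_j-z_{j'})=\Theta_{ij}-\Theta_{ij'}-\Theta_{i'j}+\Theta_{i'j'}\tag{14}$$
shows that $U_1JU_2^\top$ is within $C\gamma$ of its true value, and so is invertible. It follows that
$$\Theta_{ij}=\Theta_{iv_0}+\Theta_{u_0j}-\Theta_{u_0v_0}+\{U_2J(z_i-z_{u_0})\}^\top(U_1JU_2^\top)^{-1}\{U_1J(z_j-z_{v_0})\}.$$
For $i,j\in G$, including $i=j$, (14) shows that each factor and term on the right is within $C\gamma$ of its bounded true value. Thus $|\Delta_{ij}|\le C\gamma$ on $G\times G$. Part (a) gives $D\le D_G+|G^c|\le C\gamma n$. ∎

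### E. Removing the Logarithm

**Lemma 4.** *Assume Condition 1 and $d\ge d_0$, with any $J$. On the event of Lemma 1 with a suitable $\omega$, if $|V^c|\le n/d$ and $Y$ is $\ell$-tame on $V$, then*
$$\Lambda_V(Y)\le Cn+C\ell\{D(Y)+n/d\}-cd\,D(Y).$$

*Proof.* We choose $\omega$ and then $\delta$ sufficiently small. If $D>\delta n$, Lemma 3(b) and (8) give $\Lambda_V\le C\ell n-c\eta nd$, which proves the claim.

Suppose that $D\le\delta n$. Choose an equivalent $Y$ whose differences $h_i=y_i-y_i^\star$ satisfy $\sum_i\min(\|h_i\|^2,1)\le D+1$. Put
$$G=\{i\in V:\|h_i\|\le1\},\qquad B=V\setminus G.$$
Let $e_j=\|h_j\|$ for $j\in G$ and $e_j=1$ otherwise. Then $s=\sum_je_j^2\le D+2n/d\le2\delta n$.

*Pairs within $G$.* Here $g_{ij}\le W_{ij}\Delta_{ij}-c\rho\Delta_{ij}^2$. With $\dot z_i=z_i-z_i^\star$,
$$\sum\nolimits_GW_{ij}\Delta_{ij}=\sum_{i\in G}\langle h_i,\xi_i\rangle-\sum_{i\in G,\,j\notin G}W_{ij}\langle h_i,w_j^\star\rangle+\frac12\sum_{i,j\in G}W_{ij}\dot z_i^\top J\dot z_j.$$
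Apply Lemma 1(a) to the first sum and Lemma 1(b), coordinate by coordinate, to the others. Lemma 3(a) bounds the quadratic term, whose omitted diagonal costs at most $C\rho n$. Therefore
$$\Lambda_G\le C(\sqrt{nds}+\sqrt d\,s+n)-cd\,D_G.\tag{15}$$

*Pairs within $B$.* By (8),
$$\Lambda_B\le C\ell(s+n/d).\tag{16}$$

*Pairs between $B$ and $G$.* Let $T=\{j:e_j>\omega\}\supset B$. For small $\delta$, we have $|T|\le s/\omega^2\le\min(\omega,\delta_\omega)n$. Call $i\in B$ exceptional if $\|\xi_i\|>\omega d$ or $\sum_{j\in T}A_{ij}>\omega d$. By Lemma 1(a) and (c), the set $E$ of these nodes satisfies $d|E|\le C(s+n/d)$. By (9), their pairs contribute at most $C\ell(s+n/d)$.

A node $i\in B\setminus E$ has degree at most $Cd$. Splitting the following sum according to membership in $T$ gives
$$\sum_j(A_{ij}+\rho)e_j\le C\omega d.\tag{17}$$
Let $f_i(h)$ be the value of $\sum_{j\in G}g_{ij}$ when $y_i$ is replaced by $y_i^\star+h$. The natural parameters involved are $\log\rho+\Theta_{ij}^\star+\langle h_j,w_i^\star\rangle+\langle h,w_j\rangle$, so $f_i$ is concave. By (17),
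$$|f_i(0)|+\|\nabla f_i(0)-\xi_i\|\le C\omega d.$$
On the unit ball,
$$-\nabla^2f_i\succeq c\rho\sum_{j\in G}w_jw_j^\top\succeq cd\,\mathrm I_{k+1}.$$
Indeed, the last sum differs from $\sum_jw_j^\star w_j^{\star\top}\succeq\min(M_2,1)n\,\mathrm I_{k+1}$ by at most $C\sqrt{ns}$ in norm.

For small $\omega$, it follows that $f_i\le-c'd<f_i(0)$ on the unit sphere. Concavity extends this upper bound outside the sphere, and in particular to $h_i$. The pairs between $B$ and $G$ therefore contribute at most
$$-c'd|B|+C\ell(s+n/d).\tag{18}$$

Add (15), (16) and (18), and use $D_G+|B|\ge D-n/d$ and $s\le D+2n/d$. For large $d_0$, the terms $C\sqrt{ndD}$ and $C\sqrt d\,D$ are absorbed by half of the negative term and $Cn$. ∎

### F. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Given $Y$, replace its rows in $\mathcal C$ by the true rows. Translate the remaining nodes together to infinity, keeping their $a_i$ fixed. By (2), pairs outside $\mathcal C$ are unaffected. The pairs between $\mathcal C$ and its complement are not edges, so their losses were nonnegative and now tend to zero. Hence
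$$-\Lambda_{\mathcal C}(Y)\le\operatorname{gap}(Y).\tag{19}$$

If $\operatorname{gap}(Y)>nd$, both claims are trivial. Otherwise $Y$ is $(\log d)$-tame on $\mathcal C$ by Lemma 2(c). Part (i) follows from (8) with $B=\mathcal C$, together with (19) and $|\mathcal C^c|\le n/d$.

For part (ii), take $d_0$ so large that $C\log d\le cd/2$ in Lemma 4. Then $\Lambda_{\mathcal C}(Y)\le Cn-cd\,D(Y)/2$, and (19) finishes the proof. ∎

*Proof of Corollary 1.* (i) Lemmas 2(c) and 4 give $\Lambda_{\mathcal C}(Y)\le Cn$ for every $Y$. By (5) and Lemma 1(a) and (d), the pairs meeting $\mathcal C^c$ gain at most $Cnd\,e^{-cd}\log n\le Cn$. Thus $\operatorname{gap}(Y^\star)\le Cn$, and Theorem 1(ii) applies.

(ii) Let $I$ count the components with exactly two nodes. Then $\mathbb EI\ge cnd\,e^{-Cd}$. Changing one edge indicator changes $I$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}I\le Cnd$. For $d\le c\log\log n$, we obtain $I\ge n/\sqrt{\log n}$ with probability tending to one.

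Place the two nodes of each such component at a common point, with $a_i=\frac12\log(1/\rho)$. Send these points to infinity and away from one another. Set $y_i=0$ for all other nodes. The limiting gain is at least
$$I\{\log(1/\rho)-C\}-Cnd\ge cn\sqrt{\log n}.\qquad\blacksquare$$

### G. Proof of Theorem 2

(i) In a fixed box, $|g_{ij}|\le C(A_{ij}+\rho)$. By Lemmas 1(a) and 2(b), every feasible $Y$ is $(\log d)$-tame on $[n]$. A solution has $\Lambda_{[n]}\ge0$, so Lemma 4 gives the claim.

(ii) An approximate MLE has $\Lambda_{[n]}\ge-n$. Apply Lemmas 2(a) and 4.

(iii) Put $r=\lfloor k/2\rfloor$, $\nu=c_1(\log d/d)^{1/r}$ and $m=\lceil\nu n/d\rceil$, with $c_1$ a small constant.

*Step 1: Selecting nodes.* We claim that, with probability tending to one, there is a set $H$ of $m$ nodes with three properties:

- no two nodes of $H$ are adjacent;
- every other node has at most $r$ neighbors in $H$;
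- between $c\nu n$ and $C\nu n$ edges leave $H$.

Build $H$ greedily, calling a node saturated once it has $r$ neighbors in $H$. Choose an untested node with no neighbor in $H$, and test it by revealing its pairs with the saturated nodes. If none is an edge, add it to $H$ and reveal its remaining pairs. Stop when $|H|=m$. The first two properties hold by construction. Before a node is tested, only its pairs with $H$ have been revealed, because it has never been saturated.

Choose $C_1$ with $\Pr(A_{ij}=0)\ge e^{-C_1\rho}$ for all pairs. Generate the remaining pairs of the $t$th accepted node from independent uniform variables $U_{tj}$, so that an edge requires $U_{tj}\le C_1\rho$. By Chernoff's bound, with probability tending to one, at most $2C_1\rho mn$ entries of this $m\times n$ array are that small, and at most $2(C_1\rho m)^rn$ columns contain $r$ or more of them.

On this event, at most $C\nu n$ edges leave $H$, and fewer than $n/4$ nodes ever lie in $H$ or are adjacent to it. Given the array and the past, each test succeeds with probability at least
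$$\exp\{-2C_1d(C_1\rho m)^r\}\ge d^{-1/2},$$
provided $c_1$ is small. Since $m\le2n/d$, the process reaches $m$ acceptances within $n/2$ tests with probability tending to one. Each acceptance reveals at least $n/2$ fresh pairs, each of which is an edge with probability at least $c\rho$ given the past. A last Chernoff bound proves the claim.

*Step 2: A configuration with large likelihood.* Define
$$\gamma(t)=b\sum_{l=1}^r\{\cos(lt)f_{2l-1}+\sin(lt)f_{2l}\},$$
where $0<b<1/(\sqrt rM_1)$. Choose the orthonormal vectors $f_1,\dots,f_{2r}$ so that $\gamma(0)$ points along a negative coordinate of $J$. Take distinct numbers $t_i$, $i\in H$, so close to zero that $\gamma(t_i)^\top J\gamma(t_{i'})<0$ for all $i,i'\in H$.

For $j\notin H$, keep $\alpha_j=\alpha_j^\star$ and write $\pi_j(t)=1+\langle\gamma(t),z_j\rangle$. If $j$ has no neighbor in $H$, keep $z_j=z_j^\star$, so that $\pi_j>0$. Otherwise choose $z_j$ in the span of $f_1,\dots,f_{2r}$ so that
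$$\pi_j(t)\ \propto\prod_{i\in H:\,A_{ij}\ge1}\{1-\cos(t-t_i)\}.$$
This is possible because the product has degree at most $r$. A nonnegative trigonometric polynomial with mean one has coefficients bounded by two, so $\|z_j\|\le C$. In both cases $\pi_j(t_i)\ge0$, with equality exactly when $i$ and $j$ are adjacent.

For $i\in H$, set $z_i=-RJ\gamma(t_i)$ and $\alpha_i=\log(1/\rho)-R$. Then, for $i,i'\in H$ and $j\notin H$,
$$\Theta_{ij}=\log(1/\rho)+\alpha_j^\star-R\pi_j(t_i),\qquad\Theta_{ii'}=2\log(1/\rho)-2R+R^2\gamma(t_i)^\top J\gamma(t_{i'}).$$
Let $R\to\infty$. Every non-edge meeting $H$ has a nonnegative limiting gain. Every edge leaving $H$ gains at least $\log(1/\rho)-C\ge\frac12\log n$.

Outside $H$, at most $C\nu n$ nodes have moved, each by a bounded amount. By Lemma 1(a), the pairs outside $H$ lose at most $C\nu nd$. For $d\le c\log n$, we conclude that
$$\operatorname{gap}(Y^\star)\ge c\nu n\log n-C\nu nd\ge c'\nu n\log n.$$

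*Step 3: Such a gain requires a large error.* An approximate MLE satisfies $\Lambda_{[n]}(Y)\ge\operatorname{gap}(Y^\star)-n$. Lemmas 2(a) and 4, with $d\le\log n$, give
$$c'\nu n\log n\le C\{D(Y)+n/d\}\log n.$$
Since $\nu d\ge c_1\log d$, the term $n/d$ is absorbed when $d_0$ is large. Hence $D(Y)\ge c\nu n$. ∎
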